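\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{\bf The Maximal Number of Stable Coexistence States\\ in Ecologies and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many feasible, locally asymptotically stable equilibria a Lotka--Volterra system with $n$ species and interactions of order at most $d$ can have. For all $n\geq1$ and $d\geq2$, the maximum is the number of points of $\{0,\dots,d-2\}^n$ with coordinate sum at most $n(d-2)/2$. This is at least half of the B\'ezout bound $(d-1)^n$. The upper bound follows from Khovanskii's inequality for the index of a polynomial vector field, and our main result is that stability imposes no further restriction. For odd $d\geq3$ and $n\geq3$, the maximum is attained over every non-trivial pairwise interaction network, including the impossible ecologies. We also find the exact maximum for squarefree third-order systems with at least four species. Finally, we deduce that the same lattice-point count is the maximal number of stable internal equilibria of the replicator dynamics of a symmetric $d$-player game with $n+1$ strategies.
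\end{abstract}

\section{Introduction}

The stable coexistence of species and the stable coexistence of strategies are two forms of one mathematical question \cite{HS}. Under pairwise Lotka--Volterra interactions, there is at most one stable equilibrium at which everyone is present. Interactions among three or more individuals change this: the same community may have several alternative stable states, each containing all of its species. In this paper we determine how many.

Our model is the Lotka--Volterra system $\dot x=\diag(x)G(x)$ of order $d$. Here $x\in\R^n$ lists the abundances, and the per capita growth rates $G_1,\dots,G_n$ are polynomials of degree at most $d-1$. A \emph{stable coexistence state} is a locally asymptotically stable equilibrium with positive coordinates. For $d=2$, Meng, Horv\'at, Modes and Haas \cite{MHMH} found \emph{impossible ecologies}, in which the signs of the parameters alone rule out such a state; see also \cite{CHSWZ}. \c{C}elik, Isoldi, Portakal and Zucal \cite{CIPZ} completed the list for four species. They also showed that terms of orders three and four can always create one stable coexistence state, and they bounded the number of feasible equilibria of higher-order systems.

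The corresponding counts have a longer history in multiplayer game theory. A symmetric $d$-player game with $n+1$ strategies has at most $(d-1)^n$ isolated internal equilibria, and this is sharp \cite{GT,HTG,CIPZ}. That bound does not say how many of the equilibria a population can settle at. With two strategies, the maximal number of stable ones is $\lfloor d/2\rfloor$ \cite{BCV,GT}. Stability in small multiplayer games is analyzed in \cite{BCV,BM}, and in random games in \cite{HTG,DH}. To our knowledge, the maximal number of stable internal equilibria was known in general only for $n=1$ and for $d=2$. Taking $n$ uncoupled species gives $\lfloor d/2\rfloor^n$ stable states, which for $d=3$ is a single one.

Our first contribution is the exact answer. For all $n\geq1$ and $d\geq2$, the maximal number of stable coexistence states is
\begin{equation}\label{eq:s}
s(n,d)=\#\Big\{\gamma\in\{0,\dots,d-2\}^n:\ \gamma_1+\dots+\gamma_n\leq \tfrac12\,n(d-2)\Big\}
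\end{equation}
(Theorem~\ref{thm:main}). For instance, two species can have $\binom d2$ stable coexistence states, and third-order interactions among $n$ species can produce $\sum_{j\leq n/2}\binom nj\geq 2^{n-1}$ of them. The maximum is attained on a nonempty open set of parameters.

The upper bound is a consequence of Khovanskii's inequality for the index of a polynomial vector field \cite{Kh}, which continues work of Petrovskii and Oleinik \cite{PO} and of Arnold \cite{Ar}. Khovanskii also showed that his inequality is sharp. The index, however, records only the sign of the Jacobian determinant, whereas stability concerns all $n$ eigenvalues. The new point is that, in a suitable system of extremal index, \emph{every} equilibrium with the correct determinant sign can be made stable at once. We place the equilibria at two different scales, and use a chain of weak couplings to control the leading principal minors at all of them. A theorem of Fisher and Fuller \cite{FF} then turns this control into stability. The construction also gives the maximal number of sinks of a polynomial vector field of even degree in any dimension (Corollary~\ref{cor:sinks}).

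Our second contribution concerns systems with a prescribed interaction structure. For odd $d\geq 3$ and $n\geq3$, every non-trivial pairwise sign pattern occurs in a system with $s(n,d)$ stable coexistence states (Theorem~\ref{thm:signs}). In this range, a network that is impossible in the pairwise model therefore reaches the same maximum as any other. For $d\geq4$ and $n\geq2$, one can fix the actual values of all growth rates and pairwise coefficients and still obtain at least a quarter of the maximum (Proposition~\ref{prop:values}). For the squarefree systems of \cite{CIPZ}, we find the exact maximum when $d=3$ and $n\geq4$ (Theorem~\ref{thm:squarefree}). Lastly, we transfer the main result to symmetric games (Theorem~\ref{thm:games}).

Section~\ref{sec:setting} states the counting problem and collects the tools. Section~\ref{sec:results} solves it. Section~\ref{sec:networks} treats prescribed networks, squarefree systems and games.

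\section{Stable Coexistence in Higher-Order Lotka--Volterra Systems}\label{sec:setting}

Throughout, $k=d-1$, $[n]=\{1,\dots,n\}$, $\one=(1,\dots,1)^T$, and $|\gamma|$ is the coordinate sum of an integer vector $\gamma$. As in \cite{CIPZ}, a Lotka--Volterra system of order $d$ is
\begin{equation}\label{eq:lv}
\dot x_i=x_iG_i(x),\qquad
G_i(x)=r_i+\sum_{q=1}^{k}\ \sum_{j_1,\dots,j_q=1}^nS^q_{ij_1\cdots j_q}x_{j_1}\cdots x_{j_q},\qquad i\in[n].
\end{equation}
Thus $G$ is an arbitrary real polynomial map of degree at most $k$. The growth rates are $r=G(0)$, and the pairwise coefficients are $S^1=DG(0)$. A \emph{feasible equilibrium} is a zero of $G$ in $\R^n_{>0}$, and the Jacobian of \eqref{eq:lv} at such a point is $\diag(x)DG(x)$.

We call an equilibrium a \emph{stable node} if its Jacobian has $n$ distinct negative eigenvalues. Stable nodes are locally asymptotically stable and persist under small changes of the coefficients. When counting stable coexistence states we make no nondegeneracy assumption, so eigenvalues on the imaginary axis are allowed.

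\begin{problem}\label{prob}
Given $n$ and $d$, find the largest number of stable coexistence states of a system \eqref{eq:lv}.
\end{problem}

The reflection $\gamma\mapsto(k-1)\one-\gamma$ of $\{0,\dots,k-1\}^n$ shows that the number in \eqref{eq:s} satisfies
\begin{equation}\label{eq:Pi}
s(n,d)=\frac{k^n+\Pi}{2},\qquad
\Pi=\#\big\{\gamma\in\{0,\dots,k-1\}^n:\ 2|\gamma|=n(k-1)\big\}.
\end{equation}
Here $\Pi$ is the \emph{Petrovskii number}. It is at most $k^{n-1}$, and it vanishes when $n(k-1)$ is odd. Table~\ref{tab} lists some values of $s(n,d)$.

\begin{table}[h]
\centering
\begin{tabular}{c|rrrrr}
\toprule
 & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $n=5$\\
\midrule
$d=3$ & 1 & 3 & 4 & 11 & 16\\
$d=4$ & 2 & 6 & 17 & 50 & 147\\
$d=5$ & 2 & 10 & 32 & 150 & 512\\
$d=6$ & 3 & 15 & 72 & 355 & 1753\\
\bottomrule
\end{tabular}
\caption{The numbers $s(n,d)$.}\label{tab}
\end{table}

\begin{example}[Three stable states for two species]\label{ex:three}
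Let
\[
G_1=-48+62x_1-34x_2-11x_1^2-6x_1x_2+13x_2^2,\qquad G_2(x_1,x_2)=G_1(x_2,x_1).
\]
The feasible equilibria are $(4,4)$, $(3,3)$, $(1,3)$ and $(3,1)$. The Jacobians at the first three are
\[
\begin{pmatrix}-200&184\\184&-200\end{pmatrix},\qquad
\begin{pmatrix}-66&78\\78&-66\end{pmatrix},\qquad
\begin{pmatrix}22&38\\-78&-30\end{pmatrix}.
\]
So $(3,3)$ is a saddle, while $(4,4)$, $(1,3)$ and, by symmetry, $(3,1)$ are stable. This realizes $s(2,3)=3$.
\end{example}

\subsection{Tools from Matrix Analysis and Degree Theory}

Write $\Delta_j(K)$ for the leading principal minor of order $j$ of an $n\times n$ matrix $K$. If $K$ is invertible, Cramer's rule gives
\begin{equation}\label{eq:cramer}
(K^{-1})_{nn}=\Delta_{n-1}(K)/\Delta_n(K).
\end{equation}

\begin{definition}
A finite set of real $n\times n$ matrices is \emph{coherent} if, for each $j\in[n]$, the minor $\Delta_j$ is nonzero and has the same sign on all of them.
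\end{definition}

Multiplying each member by its own positive diagonal matrix preserves coherence. The following lemma is the theorem of Fisher and Fuller \cite{FF}, see also \cite{Ba}, for several matrices at once. We include the proof because we need a common multiplier.

\begin{lemma}\label{lem:FF}
Let $\mathcal K$ be coherent. There is an invertible diagonal matrix $\Lambda$ such that $\Lambda K$ has $n$ distinct negative eigenvalues for every $K\in\mathcal K$. If $(-1)^j\Delta_j>0$ on $\mathcal K$ for all $j$, then $\Lambda$ can be taken positive.
\end{lemma}

\begin{proof}
By changing the signs of the same rows in all the matrices, we may assume that $\mu_j=(-1)^j\Delta_j(K)>0$ for all $j$ and $K$. Put $\mu_0=1$ and $\Lambda=\diag(1,t,\dots,t^{n-1})$ with $t>0$. The coefficient of $\lambda^{n-i}$ in $\det(\lambda I-\Lambda K)$ is $t^{i(i-1)/2}(\mu_i+O(t))$.

Fix $j\in[n]$ and substitute $\lambda=t^{j-1}\zeta$. The lowest power of $t$ comes exactly from $i=j-1$ and $i=j$. After division by this power, the polynomial converges to $\zeta^{n-j}(\mu_{j-1}\zeta+\mu_j)$ as $t\to0$. Hence $\Lambda K$ has a real eigenvalue $t^{j-1}(-\mu_j/\mu_{j-1}+o(1))$ for each $j$. These are negative and distinct for small $t$, and one $t$ works for the finitely many $K$.
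\end{proof}

We also use two classical facts. For the first see \cite[Theorem 52.1]{KZ}, and for the second see \cite[Chapter 5]{GH}.

\begin{proposition}\label{prop:index}
A locally asymptotically stable equilibrium of a smooth vector field on an open subset of $\R^n$ is an isolated zero of local Brouwer degree $(-1)^n$.
\end{proposition}

\begin{proposition}[Euler--Jacobi formula]\label{prop:EJ}
Suppose that $G_1,\dots,G_n$ have degree $k$ and exactly $k^n$ distinct common zeros in $\mathbb C^n$. Then $\sum_{G(z)=0}f(z)/\det DG(z)=0$ for every polynomial $f$ of degree less than $n(k-1)$.
\end{proposition}

On the positive orthant, the fields $\diag(x)G$ and $G$ are joined by the homotopy $\diag((1-t)x+t\one)G$, which does not change the zeros. So $G$ itself has local degree $(-1)^n$ at every stable coexistence state.

\section{Results on the Number of Stable States}\label{sec:results}

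We solve Problem~\ref{prob} in three steps. We first bound the number of zeros with a given determinant sign. We then build a system that attains this bound. Finally, we make all those zeros stable.

\subsection{The Index Bound}

The next statement is a form of Khovanskii's inequality \cite{Kh}. For completeness we give its short proof by the Euler--Jacobi formula.

\begin{proposition}\label{prop:upper}
Let $G:\R^n\to\R^n$ be polynomial of degree at most $k$. Suppose that $G$ does not vanish on the boundaries of $N$ disjoint closed balls, and that its Brouwer degrees on these balls are all $+1$ or all $-1$. Then $N\leq s(n,d)$.
\end{proposition}

\begin{proof}
Let $V$ be the real span of the $k^n$ monomials $x^\gamma$ with $\gamma\in\{0,\dots,k-1\}^n$. Call $G$ generic if it has exactly $k^n$ distinct complex zeros and evaluation at them is injective on $V\otimes\mathbb C$. This condition is Zariski open, and it holds for $G_i=\prod_{a=1}^k(x_i-a)$. Brouwer degrees are unchanged by small perturbations, so we may assume that $G$ is generic. It then has $N$ real zeros at which $\det DG$ has one and the same sign.

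Consider the real quadratic form $\mathcal B(f)=\sum_{G(z)=0}f(z)^2/\det DG(z)$ on $V$. The polynomials that vanish at all zeros except the $N$ chosen ones form a subspace of dimension $N$, on which $\mathcal B$ is definite. By Proposition~\ref{prop:EJ}, $\mathcal B$ vanishes on the span of the $x^\gamma$ with $2|\gamma|<n(k-1)$. This span has dimension $(k^n-\Pi)/2$. The two subspaces meet only in $0$, so $N\leq(k^n+\Pi)/2$.
\end{proof}

\subsection{A System with Zeros at Two Scales}\label{sec:scales}

Let $n\geq2$ and $k\geq2$, and put $m=n-1$. We use coordinates $z=(y_1,\dots,y_m,w)$, in this order, and the index set $\mathcal A=\{0,\dots,k-1\}^m$. Define
\[
P(y,w)=\prod_{a=0}^{k-1}(y-aw),\qquad p(t)=P(t,1),\qquad Q(w)=\prod_{b=1}^{k-1}(w-b).
\]
Let $H(z)$ be any real homogeneous polynomial of degree $k$, and write $h(\alpha)=H(\alpha,1)$ for $\alpha\in\mathcal A$. For parameters $\delta,\eps$, let $E=(E_1,\dots,E_n)$ be given by
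\begin{equation}\label{eq:E}
\begin{aligned}
E_1&=P(y_1,w),\\
E_i&=P(y_i,w)-\delta y_{i-1}\qquad(2\leq i\leq m),\\
E_n&=Q(w)-\delta y_m-\eps H(z).
\end{aligned}
\end{equation}
For $\delta=0$, the first $m$ equations cut out the $k^m$ lines $y=\alpha w$. On each line, the last equation has $k-1$ roots of moderate size and, if $h(\alpha)\neq0$, one root of order $1/\eps$. The terms in $\delta$ form the chain of weak couplings.

\begin{lemma}\label{lem:zeros}
For all sufficiently small $\delta,\eps>0$, the map $E$ has the following distinct simple real zeros.
\begin{enumerate}
\item For $\alpha\in\mathcal A$ and $b\in[k-1]$, an \emph{inner zero} $z$, which tends to $b(\alpha,1)$ as $(\delta,\eps)\to0$. There,
\[
\sign\det DE=(-1)^{n(k-1)+|\alpha|+b}.
\]
\item For $\alpha\in\mathcal A$ with $h(\alpha)\neq0$, an \emph{outer zero} $z$, for which $\eps z$ tends to $(\alpha,1)/h(\alpha)$ as $(\delta,\eps)\to0$. There,
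\[
\sign\det DE=(-1)^{m(k-1)+|\alpha|+1}\,\big(\sign h(\alpha)\big)^{n(k-1)-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sign p'(a)=(-1)^{k-1-a}$ and $\sign Q'(b)=(-1)^{k-1-b}$. For $\delta=\eps=0$, the point $b(\alpha,1)$ is a zero at which $DE$ is triangular, with determinant $Q'(b)\prod_ib^{k-1}p'(\alpha_i)$. The implicit function theorem gives the inner zeros and their signs.

For the outer zeros, put $\hat z=\eps z$, $\hat E_i=\eps^kE_i$ for $i\leq m$, and $\hat E_n=\eps^{k-1}E_n$. Then $\hat E_1=P(\hat y_1,\hat w)$ and
\[
\hat E_i=P(\hat y_i,\hat w)-\delta\eps^{k-1}\hat y_{i-1},\qquad
\hat E_n=\prod_{b=1}^{k-1}(\hat w-\eps b)-\delta\eps^{k-2}\hat y_m-H(\hat z).
\]
These are polynomials in $(\hat z,\delta,\eps)$. For $\delta=\eps=0$, the first $m$ of them vanish on the line $\hat y=\alpha\hat w$, along which $\hat E_n=\hat w^{k-1}-h(\alpha)\hat w^k$. At the root $\hat w=1/h(\alpha)$, the derivative of this restriction is $-\hat w^{k-2}$. That derivative is the Schur complement of the diagonal block $\diag(\hat w^{k-1}p'(\alpha_i))$ in $D\hat E$. Therefore, at this point,
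\begin{equation}\label{eq:outer}
\det D\hat E=-\hat w^{\,n(k-1)-1}\prod_{i=1}^mp'(\alpha_i),\qquad
\big((D\hat E)^{-1}\big)_{nn}=-\hat w^{\,2-k}.
\end{equation}
The implicit function theorem applies again. The sign formula follows from \eqref{eq:outer} and
\begin{equation}\label{eq:rescale}
D\hat E(\hat z)=\diag(\eps^{k-1},\dots,\eps^{k-1},\eps^{k-2})\,DE(z).\qedhere
\end{equation}
\end{proof}

For $\sigma=\pm1$, let $Z_\sigma$ be the set of inner and outer zeros at which $\det DE$ has sign $\sigma$. We now choose $H$ so that one of these two sets is as large as possible. Products of linear forms that cut a grid near its middle layer go back to Khovanskii's extremal examples \cite{Kh}.

\begin{lemma}\label{lem:count}
Let $c=\lfloor n(k-1)/2\rfloor$ and
\begin{equation}\label{eq:H}
H=\prod_{a=0}^{k-1}\Big(y_1+\dots+y_m+\big(a-c+\tfrac12\big)w\Big).
\end{equation}
Then there are $k^n$ inner and outer zeros in total, and $|Z_\sigma|\geq s(n,d)$ for some $\sigma$. If $n(k-1)$ is even, then $|Z_\sigma|=s(n,d)$ for $\sigma=(-1)^{k+c}$.
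\end{lemma}

\begin{proof}
No $h(\alpha)$ vanishes, so there are $(k-1)k^m+k^m=k^n$ zeros. If $n(k-1)$ is odd, then $s(n,d)=k^n/2$, and we take the more frequent sign.

Suppose that $n(k-1)=2c$. Fix $\alpha$, and let $\nu$ be the number of $a\in\{0,\dots,k-1\}$ with $|\alpha|+a<c$. Then $\sign h(\alpha)=(-1)^\nu$. By Lemma~\ref{lem:zeros}, the signs of the $k$ zeros belonging to $\alpha$ add up to
\begin{align*}
\sum_{b=1}^{k-1}(-1)^{|\alpha|+b}+(-1)^{k+|\alpha|+\nu}
&=(-1)^{k+|\alpha|}\Big((-1)^\nu-\frac{1+(-1)^k}{2}\Big)\\
&=(-1)^{k+|\alpha|}\Big(\sum_{a=\nu}^{k-1}(-1)^a-\sum_{a=0}^{\nu-1}(-1)^a\Big).
\end{align*}
Sum over $\alpha$ and write $\gamma=(\alpha,a)\in\{0,\dots,k-1\}^n$. This gives
\[
|Z_{+1}|-|Z_{-1}|=(-1)^k\Big(\sum_{|\gamma|\geq c}(-1)^{|\gamma|}-\sum_{|\gamma|<c}(-1)^{|\gamma|}\Big).
\]
The reflection $\gamma\mapsto(k-1)\one-\gamma$ sends $|\gamma|$ to $2c-|\gamma|$, so all terms with $|\gamma|\neq c$ cancel. What remains is $(-1)^{k+c}\Pi$, and \eqref{eq:Pi} finishes the proof.
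\end{proof}

\subsection{Simultaneous Stabilization}

At an inner zero, the diagonal entries of $DE$ take every possible pattern of signs, so Lemma~\ref{lem:FF} cannot be applied to $DE$. We shift the equations by one position, which puts the weak couplings on the diagonal, and we mix the first equation with the last. For $\sigma=\pm1$ and $\beta>0$, define $F=CE$ by
\begin{equation}\label{eq:F}
F_j=-E_{j+1}\quad(1\leq j\leq n-2),\qquad F_{n-1}=\sigma E_n+\beta E_1,\qquad F_n=\sigma E_1.
\end{equation}
The constant matrix $C$ is invertible, so $F$ and $E$ have the same zeros.

\begin{proposition}\label{prop:minors}
Fix any $H$ and $\sigma$. There are $\delta,\beta>0$ such that, for all sufficiently small $\eps>0$, the following hold on $Z_\sigma$.
\begin{enumerate}
\item $\Delta_j(DF)=\delta^j$ for $1\leq j\leq n-2$.
\item $\det DF$ is nonzero and has constant sign.
\item $w^k\,\big((DF)^{-1}\big)_{nn}>0$.
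\end{enumerate}
In particular, if $k$ is even, the matrices $DF(z)$ with $z\in Z_\sigma$ are coherent.
\end{proposition}

\begin{proof}
For $j\leq n-2$, the polynomial $F_j=\delta y_j-P(y_{j+1},w)$ does not involve $y_1,\dots,y_{j-1}$. So the leading block of order $n-2$ is triangular with diagonal entries $\delta$, which proves (1). Statement (2) follows from $\det DF=\det C\det DE$.

For (3), put $R=(DE)^{-1}$. Since $C(\sigma e_1-\beta e_n)=e_n$, we have
\[
T:=\big((DF)^{-1}\big)_{nn}=\sigma R_{n1}-\beta R_{nn}.
\]
We will make the first term decide the sign at the inner zeros, and the second at the outer zeros. Put $\hat R=(D\hat E)^{-1}$. Fix $\delta>0$ so small that Lemma~\ref{lem:zeros} applies and that, for all small $\eps\geq0$, the entry $-\hat R_{nn}$ has the sign of $\hat w^k$ at each rescaled outer zero. This is possible by \eqref{eq:outer}.

The inner zeros depend continuously on $\eps\geq0$ and have $w>0$. For $\eps=0$, deleting the first row and the last column of $DE$ leaves a triangular matrix with diagonal entries $-\delta$. Hence
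\[
R_{n1}=\delta^{n-1}/\det DE,
\]
so $\sigma R_{n1}>0$ at every inner zero of sign $\sigma$. Fix $\beta>0$ so small that $T>0$ at these finitely many points. This inequality persists for small $\eps>0$.

At an outer zero, \eqref{eq:rescale} gives
\[
T=\eps^{k-2}\big(\eps\,\sigma\hat R_{n1}-\beta\hat R_{nn}\big).
\]
As $\eps\to0$, the entry $\hat R_{n1}$ stays bounded and $\hat R_{nn}$ has a nonzero limit. So for small $\eps$ the sign of $T$ is that of $\hat w^k$, which is that of $w^k$. This proves (3). The last assertion follows from (1)--(3) and \eqref{eq:cramer}.
\end{proof}

For odd $k$, the minor $\Delta_{n-1}$ changes sign with $w$. We correct this by using the Lotka--Volterra form of the equations. In logarithmic coordinates we may let a \emph{product} of two abundances be the slowest variable, and this product can be arranged to behave like a constant minus $w^2$.

\begin{theorem}\label{thm:main}
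Let $n\geq1$ and $d\geq2$. Every Lotka--Volterra system of order $d$ on $n$ species has at most $s(n,d)$ stable coexistence states. On a nonempty open set of parameters, the system has $(d-1)^n$ feasible equilibria, of which $s(n,d)$ are stable nodes and the others are unstable.
\end{theorem}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:index} and~\ref{prop:upper}, applied to small balls around any finite collection of stable coexistence states.

For the second statement it suffices to find one system with $k^n$ simple feasible equilibria, of which $s(n,d)$ are stable nodes and the others have Jacobian determinant of sign $(-1)^{n+1}$. These conditions are open, and the last one forces a positive eigenvalue. For $k=1$, take $G_i=i(1-x_i)$. For $n=1$, take $G=-\prod_{a=1}^k(x-a)$.

Now let $n,k\geq2$. Take $H$ and $\sigma$ from Lemma~\ref{lem:count} and $F$ from Proposition~\ref{prop:minors}. Fix $\rho$ larger than the absolute values of all coordinates of the $k^n$ zeros.

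\smallskip
\emph{Even $k$.} Put $x=z+\rho\one$, so that every zero becomes positive. The matrices $\diag(x)DF(z)$ with $z\in Z_\sigma$ are coherent. Take $\Lambda$ from Lemma~\ref{lem:FF} and set $G(x)=\Lambda F(x-\rho\one)$. The Jacobian of \eqref{eq:lv} at these points is $\Lambda\diag(x)DF(z)$, so they are stable nodes.

\smallskip
\emph{Odd $k$.} For $\eta>0$, define the abundances by the invertible affine map
\[
x_j=\rho+y_j\quad(j\leq n-2),\qquad x_{n-1}=\rho+w,\qquad x_n=\rho-w+\eta y_m .
\]
For small $\eta$, all zeros of $F$ have $x>0$. On the positive orthant we use the coordinates
\[
u_j=\log x_j\quad(j\leq n-1),\qquad u_n=-\log(x_{n-1}x_n).
\]
Thus $u=N\log x$ for a constant invertible matrix $N$. Let $K=DF\cdot(D_zu)^{-1}$ be the Jacobian of $F$ in the coordinates $u$. We claim that the matrices $K$ at the points of $Z_\sigma$ are coherent for small $\eta$.

The pair $(u_{n-1},u_n)$ depends only on $(y_m,w)$ and determines it. Hence, for $j\leq n-2$, the $j$-th column of $K$ is $x_j\,\partial F/\partial y_j$, and $\Delta_j(K)=\delta^jx_1\cdots x_j>0$. Next, $\det D_zu$ is a nonzero constant divided by $x_1\cdots x_n$, so $\det K$ has constant sign on $Z_\sigma$. Finally, at each zero,
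\[
du_n=-\frac{dw}{\rho+w}+\frac{dw-\eta\,dy_m}{\rho-w+\eta y_m}\ \longrightarrow\ \frac{2w\,dw}{\rho^2-w^2}\qquad(\eta\to0).
\]
Therefore
\[
(K^{-1})_{nn}=du_n\big((DF)^{-1}e_n\big)\ \longrightarrow\ \frac{2w}{\rho^2-w^2}\,\big((DF)^{-1}\big)_{nn}.
\]
Since $k$ is odd, this limit is positive on $Z_\sigma$ by Proposition~\ref{prop:minors}(3). The claim now follows from \eqref{eq:cramer}.

Fix such an $\eta$, take $\Lambda$ from Lemma~\ref{lem:FF}, and set $G(x)=N^{-1}\Lambda F(z(x))$. This is a polynomial map of degree at most $k$. In the coordinates $u$, system \eqref{eq:lv} reads $\dot u=NG=\Lambda F$. Its Jacobian at the points of $Z_\sigma$ is $\Lambda K$, so they are stable nodes.

\smallskip
In both cases we have $|Z_\sigma|\geq s(n,d)$ stable nodes, and equality holds by the upper bound. Moreover, $\det DG$ is a constant multiple of $\det DE$. So the Jacobian determinant has the opposite sign, $(-1)^{n+1}$, at the remaining zeros.
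\end{proof}

For even $k$ the factor $\diag(x)$ played no role, which gives the following statement.

\begin{corollary}\label{cor:sinks}
Let $k\geq2$ be even and $n\geq1$. The maximal number of locally asymptotically stable equilibria of a polynomial vector field of degree at most $k$ on $\R^n$ is $s(n,k+1)$.
\end{corollary}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:index} and~\ref{prop:upper}. For $n\geq2$, apply Lemma~\ref{lem:FF} to the matrices $DF(z)$ with $z\in Z_\sigma$, and take the field $\Lambda F$. For $n=1$, take $-\prod_{a=1}^k(x-a)$.
\end{proof}

\section{Prescribed Interaction Networks and Symmetric Games}\label{sec:networks}

Theorem~\ref{thm:main} lets all parameters vary. We now ask how much of the maximum survives when part of the interaction structure is fixed, and then pass to games.

\subsection{Prescribed Pairwise Interactions}

An \emph{ecological network} is a choice of nonzero signs for the entries of $(r,S^1)$, with $S^1_{ii}<0$ for all $i$. It is \emph{non-trivial} if every species $i$ either grows on its own, $r_i>0$, or benefits from some other species, $S^1_{ij}>0$ \cite{MHMH}. Obligate mutualism and the other impossible ecologies studied in \cite[Section 3]{CIPZ} are non-trivial.

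\begin{theorem}\label{thm:signs}
Let $n\geq3$, and let $d\geq3$ be odd. For every non-trivial ecological network on $n$ species, there is a system of order $d$ whose parameters $(r,S^1)$ have the signs of this network and which has $s(n,d)$ feasible stable nodes.
\end{theorem}

\begin{proof}
If a matrix $K$ has nonzero leading principal minors, write $K=L_KU_K$ with $L_K$ unit lower triangular and $U_K$ upper triangular. By non-triviality, row $i$ of the prescribed pattern for $S^1$ contains a sign opposite to that of $r_i$. We can therefore choose a matrix $S$ with this pattern such that $-S\one$ has the signs prescribed for $r$. After a small perturbation, all $\Delta_j(S)$ and all entries of $U_S\one$ are nonzero.

Here $k$ is even. Take $H$ and $\sigma$ from Lemma~\ref{lem:count} and $F$ from Proposition~\ref{prop:minors}. Let $F^\circ$ be the homogeneous part of $F$ of degree $k$. Small perturbations of $F^\circ$ preserve the simple zeros in $Z_\sigma$ and the signs of the leading principal minors there.

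\smallskip
\emph{Step 1: after such a perturbation, the leading principal minors of $A=DF^\circ(\zeta)$ have any prescribed signs at a suitable point $\zeta$.}
We have $F^\circ_j=-P(y_{j+1},w)$ for $j\leq n-2$, $F^\circ_{n-1}=\beta P(y_1,w)-\sigma\eps H$ and $F^\circ_n=\sigma P(y_1,w)$. Take $\zeta=w(\alpha,1)$ with $\alpha\in\mathcal A$ and $w=\pm1$. Up to signs that do not depend on $(\alpha,w)$,
\[
\Delta_{n-1}(A)=w^{n-1}\big(\beta p'(\alpha_1)-\sigma\eps\,\partial_1H(\alpha,1)\big)\prod_{i=2}^mp'(\alpha_i),\qquad
\Delta_n(A)=w^n\,\eps k\,h(\alpha)\prod_{i=1}^mp'(\alpha_i).
\]
For small $\eps$, and again up to fixed signs, these have the signs of $w^{n-1}(-1)^{|\alpha|}$ and $w^n(-1)^{|\alpha|}h(\alpha)$.

All four pairs of signs occur. If $n$ is odd, the parity of $|\alpha|$ sets the first sign and $w$ then sets the second. If $n$ is even, then $n\geq4$ and $c+1\leq m(k-1)$. So both levels $|\alpha|=c$ and $|\alpha|=c+1$ occur, and $h>0$ on both. The choice of level sets the second sign and $w$ then sets the first.

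Now add $\eta_jw^{k-1}y_j$ to $F_j$ for $j\leq n-2$. The leading block of $A$ of order $n-2$ is then triangular with diagonal entries $\eta_jw^{k-1}$. Small $\eta_j$ of suitable signs give the remaining minors any signs we like.

We use Step 1 to arrange that
\begin{equation}\label{eq:match}
(-1)^j\,\Delta_j(DF(z))\,\Delta_j(S)/\Delta_j(A)>0\qquad\text{for all }j\in[n]\text{ and }z\in Z_\sigma .
\end{equation}
Adding small terms of the form $w^{k-1}\cdot(\text{linear form})$ to $F$ moves $A$ to any nearby matrix. Since $\zeta_n\neq0$, we may thus also assume that $U_A\zeta$ has no zero entry.

\smallskip
\emph{Step 2: we move the origin far away in the direction $\zeta$.}
Let $\Gamma$ be the invertible diagonal matrix with $\Gamma U_S\one=U_A\zeta$, and put
\[
B=U_A^{-1}\Gamma U_S,\qquad M=-L_S\Gamma^{-1}L_A^{-1}.
\]
Then $B$ is upper triangular, $M$ is lower triangular, $B\one=\zeta$, and $-MAB=S$. For $t>0$, define
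\[
G(x)=t^{-k}MF\big(tB(\one-x)\big).
\]
As $t\to\infty$, we have $DG(0)\to-MAB=S$. By Euler's identity, we also have $G(0)\to MF^\circ(\zeta)=MA\zeta/k=-S\one/k$. So for large $t$ the pair $(G(0),DG(0))$ has the prescribed signs.

Each $z\in Z_\sigma$ gives the zero $x=\one-B^{-1}z/t$ of $G$, which is positive for large $t$. There $DG=-t^{1-k}M\,DF(z)\,B$. Since $M$ and $B$ are triangular,
\[
\Delta_j(DG)=t^{j(1-k)}\,\Delta_j(DF(z))\,\Delta_j(S)/\Delta_j(A),
\]
and this has sign $(-1)^j$ by \eqref{eq:match}. Lemma~\ref{lem:FF}, applied to the matrices $\diag(x)DG(x)$, gives a \emph{positive} diagonal $\Lambda$ such that these points are stable nodes of $\dot x=\diag(x)\Lambda G(x)$. Passing from $G$ to $\Lambda G$ does not change the network.
\end{proof}

One can also prescribe the values of $(r,S^1)$. For $d=4$, one stable coexistence state was constructed in \cite[Theorem 4.2]{CIPZ}. The chain of weak couplings gives exponentially many.

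\begin{proposition}\label{prop:values}
Let $n\geq2$ and $d\geq4$. For arbitrary $r$ and $S^1$, there are $S^2,\dots,S^{d-1}$ such that \eqref{eq:lv} has at least $\frac12(d-3)(d-1)^{n-1}\geq\frac14s(n,d)$ feasible stable nodes.
\end{proposition}

\begin{proof}
Define
\[
F_j=\prod_{a=1}^k(x_{j+1}-ax_n)+\delta x_nx_j\quad(j\leq n-2),\qquad
F_{n-1}=x_n^2\prod_{b=1}^{k-2}(x_n-b)+\delta x_nx_{n-1},
\]
and $F_n=\prod_{a=1}^k(x_1-ax_n)$. This map has no constant or linear terms. For $\delta=0$, it has the $(k-2)k^{n-1}$ simple positive zeros $b(\alpha,1)$ with $\alpha\in[k]^{n-1}$ and $b\in[k-2]$. They persist for small $\delta>0$.

At each of them, $\Delta_j(DF)=(\delta x_n)^j>0$ for $j\leq n-1$. At least half of them share the sign of $\det DF$. By Lemma~\ref{lem:FF}, these are stable nodes of $\dot x=\diag(x)\Lambda F(x)$ for some $\Lambda$. Put $G=r+S^1x+t\Lambda F$. Since $G/t\to\Lambda F$ as $t\to\infty$, the nodes persist for large $t$. The comparison with $s(n,d)$ follows from $s(n,d)\leq\frac12(k+1)k^{n-1}$ and $k\geq3$.
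\end{proof}

\subsection{Squarefree Third-Order Systems}

A system \eqref{eq:lv} is \emph{squarefree} if no monomial of $G$ contains a repeated variable. For $d=3$ and $n\geq3$, the bound of \cite[Proposition 4.10]{CIPZ} on the number of feasible equilibria of such a system is $2^n-n$. Thus $n$ equilibria are lost. We show that they are taken from the stable ones when $n$ is even, and need not be when $n$ is odd.

\begin{theorem}\label{thm:squarefree}
Let $n\geq4$. The maximal number of stable coexistence states of a squarefree third-order system on $n$ species is
\[
2^{n-1}\quad\text{for odd }n,\qquad\qquad 2^{n-1}+\tfrac12\tbinom{n}{n/2}-n\quad\text{for even }n.
\]
\end{theorem}

\begin{proof}
The two numbers are $s(n,3)$ and $s(n,3)-n$, respectively.

\smallskip
\emph{Upper bound.} For odd $n$ this is Theorem~\ref{thm:main}. Let $n$ be even, and let $G$ be squarefree with $N$ stable coexistence states. Surround them by small disjoint balls, on which $G$ has degree $+1$.

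For $j\in[n]$, use the chart $\xi_j=1/x_j$, $\xi_i=x_i/x_j$ for $i\neq j$. Its Jacobian determinant is $\det D_x\xi=-\xi_j^{n+1}$. The polynomial map $\tilde G(\xi)=\xi_j^2G(x)$ vanishes at $\xi=0$, because $x_j^2$ does not occur in $G$. The columns of $A_j=D\tilde G(0)$ are the coefficient vectors in $G$ of $x_ix_j$ for $i\neq j$ and of $x_j$. After a small squarefree perturbation, every $A_j$ is invertible.

Now add $\theta\sum_lx_l^2v_l$ to $G$, where $v_l=(\det A_l)A_le_l$ and $\theta>0$ is small. In the $j$-th chart this adds $\theta(v_j+O(|\xi|^2))$ to $\tilde G$. The zero $\xi=0$ moves to a simple zero with $\xi_j=-\theta\det A_j+O(\theta^2)$. At this point
\[
\det DG=-\xi_j^{1-n}\det D\tilde G>0,
\]
since $n$ is even. We obtain $n$ distinct zeros of local degree $+1$, far outside the $N$ balls. Proposition~\ref{prop:upper} gives $N+n\leq s(n,3)$.

\smallskip
\emph{Construction.} We use Section~\ref{sec:scales} with $k=2$, so that $\mathcal A=\{0,1\}^m$. Suppose that $h$ vanishes at $n$ affinely independent points $\alpha\in\mathcal A$. The vectors $(\alpha,1)$ then form the columns of an invertible matrix $B$, and the quadratic part of $F$ vanishes on each of them. By Proposition~\ref{prop:minors} and Lemma~\ref{lem:FF}, the points of $Z_\sigma$ are stable nodes of a field $\Lambda F$. The linearly conjugate field $g(v)=B^{-1}\Lambda F(Bv)$ is squarefree, and so is $G(x)=g(x-\rho\one)$. As $\rho\to\infty$, the nodes become feasible and $\rho^{-1}\diag(x)DG(x)$ tends to $Dg$ at each of them. So \eqref{eq:lv} has $|Z_\sigma|$ feasible stable nodes for large $\rho$. It remains to choose $H$ and $\sigma$.

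Let $n\geq5$ be odd. Take the affinely independent points $e_1,\dots,e_m$ and $e_1+e_2+e_3$, all of odd level $|\alpha|$. Let $H$ be a generic quadratic form vanishing at the corresponding vectors $(\alpha,1)$. In the basis $B$, every other vector $(\alpha,1)$ has at least two nonzero coordinates, so $h(\alpha)\neq0$ there. By Lemma~\ref{lem:zeros}, $Z_{-1}$ consists of the inner zeros with $|\alpha|$ odd and the outer zeros with $|\alpha|$ even. All of these exist, so $|Z_{-1}|=2^{n-1}$.

Let $n=2c$ be even, and let $\sigma=(-1)^c$. For the form \eqref{eq:H}, the value $h(\alpha)$ is negative on the level $|\alpha|=c-1$ and positive elsewhere. By Lemma~\ref{lem:zeros}, the outer zeros on the levels $c-1$ and $c$ have sign $\sigma$. Replace \eqref{eq:H} by the homogenization of
\[
h(\alpha)=(|\alpha|-c+1)(|\alpha|-c)+\kappa\Big((|\alpha|-c+1)\sum_{i<c}(1-\alpha_i)+(|\alpha|-c)\sum_{i>c}\alpha_i\Big),
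\]
with $\kappa>0$ small. On $\mathcal A$, this has the same signs as before, except that it vanishes at exactly $n$ points. With $\chi=e_1+\dots+e_c$, these points are
\[
\chi,\qquad \chi-e_i\quad(i\leq c),\qquad \chi-e_c+e_i\quad(c<i\leq m).
\]
They are affinely independent and lie on the levels $c-1$ and $c$. Compared with Lemma~\ref{lem:count}, exactly $n$ zeros of sign $\sigma$ are lost, so $|Z_\sigma|=s(n,3)-n$.
\end{proof}

\subsection{Stable Equilibria of Multiplayer Games}

Consider a symmetric $d$-player game with $n+1$ strategies. Let $f_i(q)$ be the payoff of strategy $i$ against $d-1$ co-players who all use the mixed strategy $q$. This is a homogeneous polynomial of degree $d-1$, and the replicator dynamics is
\[
\dot q_i=q_i\Big(f_i(q)-\sum_jq_jf_j(q)\Big),\qquad i\in[n+1].
\]
We use the following results of \cite[Section 4]{CIPZ}, which extend the pairwise correspondence in \cite{HS}.
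\begin{itemize}
\item The assignment $G_i(x)=f_i(x,1)-f_{n+1}(x,1)$ is a linear surjection from symmetric games onto systems \eqref{eq:lv}.
\item The substitution $x_i=q_i/q_{n+1}$ maps interior replicator orbits to orbits of \eqref{eq:lv}, preserving their direction. It identifies the internal equilibria, which are the totally mixed symmetric Nash equilibria, with the feasible equilibria, and it preserves local stability.
\item Suppose that $f_{n+1}=0$ and that the Jacobian at a feasible equilibrium is nonsingular. Then the corresponding Nash equilibrium is \emph{payoff-robust}: every sufficiently close game, symmetric or not, has a Nash equilibrium near it.
\end{itemize}

\begin{theorem}\label{thm:games}
Let $n\geq1$ and $d\geq2$. The replicator dynamics of a symmetric $d$-player game with $n+1$ strategies has at most $s(n,d)$ locally asymptotically stable internal equilibria. On a nonempty open set of such games there are exactly $s(n,d)$, and each is a payoff-robust totally mixed symmetric Nash equilibrium.
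\end{theorem}

\begin{proof}
The bound follows from Theorem~\ref{thm:main} and the correspondence. The preimage of the open set of Theorem~\ref{thm:main} under the linear surjection is nonempty and open. For a game in it, subtract from each player's payoff what that player would receive from strategy $n+1$ against the same co-players. This makes $f_{n+1}=0$ and does not change $G$. Applied to any game, the same translation does not change its Nash equilibria. Stable nodes have nonsingular Jacobians, so payoff robustness follows.
\end{proof}

\begin{example}
With three strategies, the maximum is $\binom d2$. A four-player game can have nine internal equilibria \cite[Figure 2]{GT}. At most six of them can be stable, and six is attained. For three players, homogenize the polynomials of Example~\ref{ex:three} to obtain $f_1$ and $f_2$, and set $f_3=0$. The resulting game has the three stable internal equilibria $\frac19(4,4,1)$, $\frac15(1,3,1)$ and $\frac15(3,1,1)$.
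\end{example}

\begin{remark}
Our extremal systems use widely separated time scales, and we make no claim about the size of the basins of attraction or the boundedness of other orbits. We also leave open whether Corollary~\ref{cor:sinks} holds for odd $k$, whether Theorem~\ref{thm:signs} holds for even $d\geq4$ or for $n=2$, and what the squarefree maximum is for $d\geq4$.
\end{remark}

\end{document}
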